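# A Deconvolved Q-Learning Algorithm with the Minimax Rate of Normal Approximation under a Margin Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing can make the Q-learning estimator of an optimal dynamic treatment regime asymptotically normal at exceptional laws. This paper determines how accurate a normal approximation can be. We consider linear working models, binary treatments and a fixed number of stages. We assume sufficiently many moments, nondegenerate design and covariance matrices, and a margin condition of order $\gamma>0$ on the nonzero treatment effects. Zero effects may have any probability. We construct a randomized estimator whose studentized error is uniformly within
$$O\big(n^{-\gamma/2}(\log n)^{-(1+\gamma)/2}\big)$$
of the standard normal law in total variation. It requires only a range for $\gamma$, and it has the asymptotic variance of smoothed Q-learning. In a two-stage trial with one covariate, we prove that no root-$n$ procedure has a worst-case error of smaller order. The same two conclusions hold when the nonzero effects have a suitably weighted density of Hölder smoothness $\gamma-1>0$. For $\gamma=1$ the rate is $n^{-1/2}/\log n$. In comparison, smoothed Q-learning with the recommended order of bandwidth has an error of order at least $n^{-1/10}$ at a simple exceptional law.

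**Keywords:** coverage error; deconvolution; exceptional law; margin condition; minimax rate; Wald-type inference

## 1 Introduction

A dynamic treatment regime assigns treatment at each stage according to a patient's history. Q-learning estimates the best regime by a backward sequence of regressions. Each regression uses a maximum of fitted values from the following stage. At an exceptional law, where a later treatment has no effect on part of the population, this maximum makes the earlier estimators non-normal (Robins, 2004; Laber et al., 2014).

The available remedies include thresholding and penalization (Chakraborty et al., 2010; Song et al., 2015), adaptive bounds (Laber et al., 2014), and online or subsampled estimators of the optimal value (Luedtke and van der Laan, 2016; Shi et al., 2020). Fan, He, Su and Zhou (2019) smooth the maximum. Their main result, Theorem 2, states that the two-stage smoothed Q-learning (SQ) estimator has a $N(0,\Omega)$ limit at regular and exceptional laws. Chen et al. (2023) and Whitehouse et al. (2026) prove normal limits for softmax smoothing with nonparametric nuisance functions, under margin-type conditions. Lu et al. (2026) treat ties in reinforcement learning. On the negative side, Hirano and Porter (2012) rule out locally asymptotically quantile-unbiased estimators of nondifferentiable parameters.

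These results concern limits. To our knowledge, neither the best attainable rate of convergence nor a procedure attaining it has been found. We obtain both. Let
$$\delta_n(\gamma)=n^{-\gamma/2}(\log n)^{-(1+\gamma)/2}.$$
Under moment and nondegeneracy conditions, and a margin or smoothness condition indexed by $\gamma$, we prove the following.

1. For any fixed number of stages, a randomized *deconvolved Q-learning* (DQ) estimator has a Wald statistic within $O(\delta_n(\gamma))$ of the normal law. The bound is in total variation and is uniform over the model. The limiting covariance is the same $\Omega$ (Theorem 1).
2. In a two-stage design, no root-$n$ procedure improves on this order, including the power of the logarithm (Theorem 2).
3. At a simple exceptional law, the error of SQ is of larger order than $n^{-1/4}$ for every bandwidth sequence that Fan et al. allow. At that law DQ attains any prescribed polynomial order (Proposition 1).

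For $\gamma\ge1$ the optimal rate is faster than the Berry–Esseen rate $n^{-1/2}$. The price is randomization and more moments than Fan et al. assume. We do not treat nonparametric nuisance functions.

Several ingredients are borrowed. Minimax coverage error was studied by Hall and Jing (1995) and Calonico et al. (2022). We use flat-top kernels (Politis and Romano, 1999) and deconvolution (Stefanski and Carroll, 1990). Logarithmic gains from unbiased estimation of an approximation to a kink appear in Lepski et al. (1999) and Cai and Low (2011). Poisson products are a classical way to estimate exponentials without bias (see Beskos et al., 2006). Lou et al. (2024) sample from the positive part of a signed kernel to transform one statistical model into another. Our detection of ties is related to robust subspace recovery (Hardt and Moitra, 2013).

Section 2 describes the model and the algorithms. Section 3 gives the upper bound, Section 4 establishes optimality, and Section 5 concludes. Appendix A contains the proofs, and Appendix B the model used for the lower bound.

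Throughout, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_p$ is the $L^p$ norm, and $d_{TV}$ is total variation distance. The $N(0,S)$ density is $\phi_S$, and $\Phi$ is the standard normal distribution function. Inequalities between symmetric matrices refer to the semidefinite order.

## 2 The Basic Set-up and the Algorithms

We observe $n$ independent copies of $W=(H_{t0},H_{t1},A_t,Y_t)_{t=1}^T$. Here $A_t\in\{0,1\}$ is the treatment and $Y_t$ the outcome at stage $t$. The vectors $H_{t0}$ and $H_{t1}$ are features of the history, and each contains an intercept. Put $B_t=(H_{t0}',A_tH_{t1}')'$.

### 2.1 Q-learning and Smoothed Q-learning

The working Q-function is $B_t'\beta_t$, with $\beta_t=(\beta_{t0}',\beta_{t1}')'$. The target $\beta^*\in\mathbb R^k$ solves
$$\mathbb E\big[B_t\{Y_t+H_{t+1,0}'\beta_{t+1,0}+(H_{t+1,1}'\beta_{t+1,1})_+-B_t'\beta_t\}\big]=0,\qquad t=1,\dots,T, \tag{2.1}$$
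where terms with index $T+1$ are omitted. With correct working models and the usual causal assumptions, an optimal regime treats at stage $t$ when $H_{t1}'\beta_{t1}^*>0$. Our results need only the definition (2.1).

Q-learning solves the sample version of (2.1). SQ first replaces $z_+$ by $zK_0(z/\alpha)$, where $K_0$ is a distribution function and $\alpha$ is a bandwidth.

For $t\ge2$, choose the scale $w_t=1$ or $w_t=\|H_{t1}\|$, and set
$$h_t=H_{t1}/w_t,\qquad Z_t=h_t'\beta_{t1}^*.$$
The first choice suits bounded features. The second is always available.

Given functions $\pi=(\pi_2,\dots,\pi_T)$ with values in $[0,1]$, replace $(H_{t1}'\beta_{t1})_+$ in (2.1) by $\pi_t(h_t)H_{t1}'\beta_{t1}$. Let $\Psi(\beta,\pi)$ be the resulting stacked moment function. It is affine in $\beta$. The matrix $G^\pi=-\nabla_{\beta'}\Psi$ is block upper triangular, with diagonal blocks $B_tB_t'$. Define
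$$\pi_t^*=1\{Z_t>0\}+\tfrac12 1\{Z_t=0\},\qquad \Lambda=\mathbb E[\Psi(\beta^*,\pi^*)\Psi(\beta^*,\pi^*)'],$$
$$\Xi=\mathbb EG^{\pi^*},\qquad \Omega=\Xi^{-1}\Lambda(\Xi^{-1})'.$$
For $T=2$, this is the covariance matrix in Theorem 2 of Fan et al. (2019).

### 2.2 A Deconvolved Q-learning Algorithm

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that is supported on $[-1,1]$ and equals one near zero. For $s\ge0$, define
$$K_{\alpha,s}(z)=\frac12+\frac1\pi\int_0^1\chi(u)e^{su^2/(2\alpha^2)}\frac{\sin(uz/\alpha)}{u}\,du,\qquad g(z,s)=zK_{\alpha,s}(z)-sK_{\alpha,s}'(z).$$
Write $K=K_{1,0}$. Evaluated at a $N(z,s)$ variable, $g(\cdot,s)$ is unbiased for $zK(z/\alpha)$ (Lemma 1). This permits a bandwidth smaller than the standard error.

Fix $\gamma_0\in(0,1]$, an integer $r\ge1$, and $\omega\in(0,1/2]$. Let $\eta\in[1/\log n,1]$, and put
$$\kappa=\gamma_0/40,\quad J=\lceil r/\kappa\rceil,\quad \lambda=n^{-1/2+2\kappa},\quad \tau=n^{-10\kappa},$$
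$$n_0=\lfloor n^{1-\kappa}\rfloor,\quad m_0=n-3n_0,\quad m_1=(1-\omega)m_0.$$
The algorithm is recursive in $T$. Generalized inverses are used for singular matrices.

**Step 1 (pilot).** (a) Compute the Q-learning estimator $\bar\beta$ from the first $n_0$ observations. For $t\ge2$, let $\bar L_t$ maximize
$$\frac1{n_0}\sum_{i\le n_0}1\{h_{ti}\in L,\ |h_{ti}'\bar\beta_{t1}|\le\lambda\}-\tau\dim L \tag{2.2}$$
over linear subspaces $L$. It suffices to search over spans of observed points. Set $\bar\pi_t(h)=1/2$ on $\bar L_t$, and $\bar\pi_t(h)=1\{h'\bar\beta_{t1}>0\}$ elsewhere. Let
$$\mathcal A_t=\{h:|h'\bar\beta_{t1}|\le\lambda\}\setminus\bar L_t.$$

(b) Let $\bar G$ be the average of $G^{\bar\pi}$ over the next $n_0$ observations. Define the functions of $W$
$$\ell=\bar G^{-1}\Psi(\bar\beta,\bar\pi),\qquad \Gamma=I-\bar G^{-1}G^{\bar\pi}.$$
Let $S$ be the average of $\ell\ell'$ over these observations, plus $2I/\log n$.

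**Step 2 (correction).** Toss a coin with probability $\eta$ of heads. On tails, set $m=m_0$ and $\Pi\equiv1$.

On heads, set $m=m_1$. From unused observations, form $J$ groups. Each group consists of $J+4$ blocks of size $n_1=\lfloor\omega m_0/\{J(J+4)\}\rfloor$. Within each group, proceed as follows.

(a) From $J+2$ separate blocks, compute averages $\hat\Gamma_0,\dots,\hat\Gamma_J$ of $\Gamma$ and an average $\hat\ell$ of $\ell$.

(b) On another block, run the algorithm for stages $2,\dots,T$, with $\eta=1$, $\omega=1/2$ and the same $\alpha$. Call the output $(\check\beta,\check\Omega)$. Let $\check V_t$ be the submatrix of $\check\Omega/n_1$ corresponding to $\beta_{t1}$.

(c) For $t=2,\dots,T$, let $\hat D_{t-1}$ be the average over the last block of
$$B_{t-1}w_t1\{h_t\in\mathcal A_t\}\big\{g(h_t'\check\beta_{t1},h_t'\check V_th_t)-\bar\pi_t(h_t)h_t'\check\beta_{t1}\big\}.$$
Stack these vectors with $\hat D_T=0$. If $T=1$, skip (b) and take $\hat D=0$.

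(d) Compute
$$\hat\rho^{u}=\sum_{j=0}^J\hat\Gamma_1\cdots\hat\Gamma_j(\hat\Gamma_0\hat\ell+\bar G^{-1}\hat D),\qquad \hat\rho=\hat\rho^u1\{\|\hat\rho^u\|\le n^{-1/2-2\kappa}\}.$$

The groups give $\hat\rho_1,\dots,\hat\rho_J$. With $\nu=1-\sqrt{m_0/m_1}$, define the polynomial
$$\Pi(z)=\sum_{j=0}^J\frac{1-(1-\eta)\nu^j}{\eta\,j!}\prod_{l=1}^j(\sqrt{m_1}\,z'\hat\rho_l),\qquad z\in\mathbb R^k.$$

**Step 3 (normalization).** Draw $N_m\sim\text{Poisson}(m)$. Evaluate $\ell$ at $N_m$ unused observations, or at all of them if there are too few. Form
$$q=\Pi(-\nabla)\prod_{i\le N_m}(1-m^{-1/2}\ell_i'\nabla)\,\phi_S. \tag{2.3}$$
Draw $U$ from the density proportional to $q_+$ on the ball $\mathbb B=\{x:\|x\|\le n\}$. Use the uniform density if $q_+$ vanishes there. Return
$$\tilde\beta=\bar\beta+U/\sqrt m,\qquad \tilde\Omega=nS/m.$$

Step 1 separates exact ties from near ties. Step 2 estimates the remainder of a one-step update. Step 3 samples from a nearly unbiased estimate of a normal density. The total sample size is fixed at $n$.

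## 3 Asymptotic Theory for the Deconvolved Q-learning Algorithm

### 3.1 Assumptions

Let $p=\lceil4(r+k)/\kappa\rceil$, and fix $M\ge2$.

**Assumption A1.** (i) $\mathbb E\|W\|^{4p}\le M$. (ii) $\mathbb E[B_tB_t']\ge I/M$ for all $t$. (iii) $\|h_t\|\le M$ for $t\ge2$.

**Assumption A2($\gamma$).** For $t\ge2$ and all $u>0$,
$$\mathbb E[\|B_{t-1}\|w_t1\{0<|Z_t|\le u\}]\le Mu^\gamma.$$

**Assumption A3($\gamma$), $\gamma>1$.** A2(1) holds. For $t\ge2$, the vector measure $\mathbb E[B_{t-1}w_t1\{Z_t\in dz,Z_t\ne0\}]$ has a density on $[-1/M,1/M]$ whose Hölder norm of order $\gamma-1$ is at most $M$.

Let $\mathcal M_\gamma$ be the class of laws satisfying A1 and A2($\gamma$). Let $\mathcal S_\gamma$ be the class satisfying A1 and A3($\gamma$). For $\gamma\ge\gamma_0$, both are contained in $\mathcal M_{\gamma_0}$.

Neither class restricts $P(Z_t=0)$. For bounded features, A2 is the usual margin condition (Luedtke and van der Laan, 2016), and it does not require a density. Fan et al. assume a mixture of a smooth density and a discrete law. That setting gives $\gamma=1$ when the features are bounded and the atoms do not accumulate at zero.

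### 3.2 The Rate of Normal Approximation

Define the smoothing bias $b\in\mathbb R^k$ by $b_T=0$ and
$$b_{t-1}=\mathbb E\big[B_{t-1}w_t\{Z_tK(Z_t/\alpha)-(Z_t)_+\}\big].$$
For a matrix $R$ with orthonormal rows, let
$$\mathsf T_n=\sqrt n\,(R\tilde\Omega R')^{-1/2}R(\tilde\beta-\beta^*).$$
This includes every scalar $t$-ratio and the full studentized vector.

**Theorem 1.** *There is a constant $a_0$, depending only on $\gamma_0,r,M,\omega,\chi,k,T$, with the following property. Fix $a\ge a_0$, and run DQ with $\alpha=a(n\log n)^{-1/2}$.*

*(i) For all sufficiently large $n$, uniformly over $P\in\mathcal M_{\gamma_0}$ and $R$ with $R\Omega R'\ge I/M$,*
$$d_{TV}\{\mathsf T_n,N(0,I)\}\le C(\sqrt n\|b\|+n^{-r}).$$

*(ii) For each $\gamma\in[\gamma_0,2r)$, this bound is $O(\delta_n(\gamma))$ uniformly over $\mathcal M_\gamma$. If also $\gamma>1$, the same holds uniformly over $\mathcal S_\gamma$.*

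*(iii) If $\eta\to0$, then at every $P\in\mathcal M_{\gamma_0}$,*
$$\tilde\Omega\xrightarrow{p}\Omega,\qquad \sqrt n(\tilde\beta-\beta^*)\xrightarrow{d}N(0,\Omega).$$
*If $\eta=1$, both conclusions hold with $\Omega/(1-\omega)$ in place of $\Omega$.*

**Remark 1.** One estimator serves the whole range of $\gamma$. The constants $\gamma_0$ and $r$ are arbitrary, but widening the range increases the number of moments in A1. If the nonzero effects are bounded away from zero, then $b$ is smaller than every power of $n$, and the error in (i) is $O(n^{-r})$.

**Remark 2.** All probabilities include the randomization. With $\eta=1/\log n$, the optimal rate and the covariance $\Omega$ are obtained together, through a cancellation between the two outcomes of the coin. The bound is then not asserted conditionally on the coin. With $\eta=1$ there is no coin, and the same rate costs the factor $1/(1-\omega)$ in variance.

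### 3.3 Inference

Under the conditions of Theorem 1(ii), every one-sided or two-sided Wald interval and every Wald ellipsoid has coverage error $O(\delta_n(\gamma))$, uniformly in the nominal level. For example, the error is $O(n^{-1/2}/\log n)$ on $\mathcal M_1$. It is $O(n^{-1}(\log n)^{-3/2})$ on $\mathcal S_2$, where the density is Lipschitz, provided $r\ge2$.

## 4 Optimality of the Rate

### 4.1 A Minimax Lower Bound

Consider two stages, with
$$H_{10}=H_{11}=H_{20}=1,\qquad H_{21}=(1,X_2)',\qquad w_2=1.$$
Let $\theta=\beta_{11}^*$ be the first-stage treatment effect. Take either $\mathcal M_\gamma$ with $\gamma>0$, or $\mathcal S_\gamma$ with $\gamma>1$. Let $\mathcal P$ consist of the laws in that class for which the diagonal entry of $\Omega$ corresponding to $\theta$ is at least $1/M$.

**Theorem 2.** *Let $M$ be sufficiently large, given $\gamma$ and $p$. For each $u\in(0,1)$ and $R_0<\infty$, there is $c>0$ such that the following holds for all large $n$. Every statistic $\hat\theta$, randomized or not, with*
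$$\inf_{P\in\mathcal P}P(\sqrt n|\hat\theta-\theta|\le R_0)\ge1/4$$
*satisfies*
$$\sup_{P\in\mathcal P}|P(\hat\theta\le\theta)-u|\ge c\,\delta_n(\gamma).$$

This is a quantitative counterpart of the impossibility theorem of Hirano and Porter (2012). It applies to median bias and to one-sided confidence bounds, however they are constructed.

**Corollary 1.** *In the setting of Theorem 2, let $\gamma\in[\gamma_0,2r)$ and let $R_0$ be sufficiently large. Then*
$$\inf_{\hat\theta,\hat\sigma}\ \sup_{P\in\mathcal P}\ \sup_x\left|P\left(\frac{\sqrt n(\hat\theta-\theta)}{\hat\sigma}\le x\right)-\Phi(x)\right|\asymp\delta_n(\gamma).$$
*The infimum is over possibly randomized pairs with $\hat\sigma>0$ and $\inf_{P\in\mathcal P}P(\hat\sigma\le R_0)\ge1/2$. The same rate holds in total variation.*

The restriction on $\hat\sigma$ excludes procedures that obtain normality by adding unlimited noise.

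### 4.2 Comparison with Smoothed Q-learning

**Proposition 1.** *Let $T=2$ and let all features equal one. Let $A_1,A_2$ be fair coins and $Y_1,Y_2$ be standard normal, all independent. Suppose $K_0$ has a continuous symmetric density that is positive at zero. There is $c>0$ such that, for all large $n$ and all $\alpha\in(0,1]$, the SQ estimator satisfies*
$$P(\hat\beta_{10}>\beta_{10}^*)\ge\tfrac12+c\min\{1,(\sqrt n\alpha)^{-1}\}.$$

This bounds the error of the SQ $t$-ratio from below, whatever standard error is used. Fan et al. require $n\alpha^4\to0$, so the error is of larger order than $n^{-1/4}$. Their recommended order $\alpha\asymp n^{-2/5}$ gives an error of at least $cn^{-1/10}$. Their conditions also allow $\alpha=n^{-3/4}$, for which the centered normal limit fails. Their Theorem 2 therefore needs the additional condition $n\alpha^2\to\infty$.

At the same law $b=0$, so the error of DQ is $O(n^{-r})$.

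## 5 Concluding Remarks

For root-$n$ procedures in the classes considered, the optimal rate of normal approximation is $\delta_n(\gamma)$. It equals the scaled bias of smoothing at bandwidth $(n\log n)^{-1/2}$. Exact ties, skewness and discreteness need not add to its order.

We have not optimized the constants or the number of moments, and we make no claim about performance at the sample sizes of current trials. The lower bound concerns one-sided probabilities, so two-sided intervals may have smaller coverage error. We also leave open which rates non-randomized estimators can attain.

## A Proof of the Main Results

Constants $C$ are uniform over the class of laws and over $\eta$, and $n$ is sufficiently large. We repeatedly use the Marcinkiewicz–Zygmund inequality: an average of $N$ independent copies of $f$ differs from its mean by at most $C_pN^{-1/2}\|f\|_p$ in $L^p$. Lemmas 1 and 2 are proved at the end of this appendix.

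**Proof of Theorem 1.** We prove the following claim by induction on $T$. There is a constant $a_0$, and for each $P\in\mathcal M_{\gamma_0}$ an event $\mathcal E$ determined by the pilot, with $P(\mathcal E^c)\le Cn^{-r}$. On $\mathcal E$, for every $\alpha\in[a_0(n\log n)^{-1/2},n^{-1/2}]$ and every $R$, conditionally on the pilot,
$$d_{TV}\{\mathsf T_n,N(0,I)\}\le C\{1+\lambda_{\min}(RSR')^{-1/2}\}(\sqrt n\|b\|+n^{-r}). \tag{A.1}$$

*Step 1: the pilot.* Put $e_n=n^{-1/2+\kappa}$. A pilot average of a fixed function bounded by $C\|W\|^4$ differs from its mean by more than $e_n$ with probability at most $Cn^{-\kappa p/2}\le Cn^{-r}$. The event $\mathcal E$ excludes the finitely many deviations used below.

By A1, $\beta^*$ is bounded, and $(\mathbb EG^\pi)^{-1}$ is bounded uniformly in $\pi$. Since $z_+$ is Lipschitz, backward induction in the sample normal equations gives $\|\bar\beta-\beta^*\|\le Ce_n$. Hence, for $\|h\|\le M$,
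$$|h'(\bar\beta_{t1}-\beta_{t1}^*)|\le Ce_n\le\lambda/2. \tag{A.2}$$
Thus the slab in (2.2) contains $\{Z_t=0\}$ and is contained in $\{|Z_t|\le2\lambda\}$.

Because $\|B_{t-1}\|w_t\ge1$, Assumption A2 gives
$$P(0<|Z_t|\le2\lambda)\le Cn^{-18\kappa}=o(\tau).$$
By Hoeffding's inequality, the pilot frequency of this event is below $\tau$, except with probability $O(n^{-r})$. Linear subspaces form a Vapnik–Chervonenkis class, and $n_0\tau^2\asymp n^{1-21\kappa}$. With the same exceptional probability, the pilot frequency of every subspace is therefore within $\tau$ of its probability. Include these two properties in $\mathcal E$.

Let $L_t^*=\{h:h'\beta_{t1}^*=0\}$. Suppose $\bar L_t\not\subset L_t^*$. Replacing $\bar L_t$ by $\bar L_t\cap L_t^*$ lowers the dimension by one. It removes only points with $0<|Z_t|\le2\lambda$, whose frequency is below $\tau$. This increases (2.2), a contradiction. Hence $\bar L_t\subset L_t^*$.

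Comparing the values of (2.2) at $\bar L_t$ and $L_t^*$ shows that their pilot frequencies differ by at most $k\tau$. Therefore
$$P(h_t\in\mathcal A_t)\le C\tau. \tag{A.3}$$
By (A.2), $\bar\pi_t=\pi_t^*$ outside $\mathcal A_t$. Also $|\bar\pi_tZ_t-(Z_t)_+|\le Ce_n$, since this quantity is nonzero only when the estimated sign is wrong. It follows that
$$\|\Psi(\bar\beta,\bar\pi)-\Psi(\beta^*,\pi^*)\|\le Ce_n\|W\|^2,\qquad \|\mathbb EG^{\bar\pi}-\Xi\|\le C\tau^{1/2}.$$
Here and below, expectations of functions of a new observation hold the pilot fixed.

Condition on the first pilot block and apply the deviation bound to the second. On $\mathcal E$ we obtain
$$\|\bar G^{-1}\|\le C,\qquad \|\mathbb E\Gamma\|+\|\mathbb E\ell\|\le Ce_n,\qquad \mathbb E\|\ell\|^{2p}+\mathbb E\|\Gamma\|^{2p}\le C,$$
$$\mathbb E[\ell\ell']+I/\log n\le S\le CI,\qquad \|S-\Omega\|\le C/\log n. \tag{A.4}$$
These constants do not depend on $\alpha$. From now on, fix a pilot in $\mathcal E$.

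*Step 2: the remainder.* Let $\mathsf G=\mathbb EG^{\bar\pi}=\bar G(I-\mathbb E\Gamma)$. Define $D_T=0$ and
$$D_{t-1}=\mathbb E\big[B_{t-1}w_t\{Z_tK(Z_t/\alpha)-\bar\pi_tZ_t\}\big].$$
Equation (2.1) gives $\mathbb E\Psi(\beta^*,\bar\pi)=b-D$. Since $\Psi$ is affine,
$$\mathsf G(\beta^*+\mathsf G^{-1}b-\bar\beta)=\bar G\,\mathbb E\ell+D.$$
Expanding $(I-\mathbb E\Gamma)^{-1}$ yields
$$\beta^*+\mathsf G^{-1}b=\bar\beta+\mathbb E\ell+\rho,\qquad \rho=\sum_{j\ge0}(\mathbb E\Gamma)^j(\mathbb E\Gamma\,\mathbb E\ell+\bar G^{-1}D). \tag{A.5}$$
Write $\bar\rho=\mathbb E\hat\rho$. We show that
$$\|\bar\rho-\rho\|\le C(\|b\|+n^{-1/2-r}). \tag{A.6}$$

Suppose $T\ge2$. The last $T-1$ stages satisfy the assumptions, and their bias is a subvector of $b$. Since $n_1\asymp n$ and $n_1\le n$, the bandwidth lies in the range required for the recursive call once $a_0$ is large enough. In that call $\eta=1$, so $\check\Omega$ is determined by its own pilot.

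Apply (A.1) to that call with $R=I$, using the lower bound $I/\log n$ in (A.4). Its output is within total variation distance
$$C\sqrt{\log n}\,(\sqrt n\|b\|+n^{-r})$$
of an *ideal pair*, for which $\|\check\Omega\|\le C$ and
$$\check\beta\mid\check\Omega\ \sim\ N\big((\beta_t^*)_{t\ge2},\ \check\Omega/n_1\big).$$
On the bad event of the inner pilot, take $\check\Omega=I$ in the ideal pair. Because $\|\hat\rho\|\le n^{-1/2-2\kappa}$, substituting the ideal pair changes $\bar\rho$ by at most the right side of (A.6). We may therefore work with it.

By Lemma 1(i) and independence of the blocks, $\mathbb E\hat D$ equals $D$ with each integrand restricted to $h_t\in\mathcal A_t$. Outside $\mathcal A_t$ there are two cases:

- $Z_t=0$, and the integrand vanishes.
- $|Z_t|>\lambda/2$ and $\bar\pi_tZ_t=(Z_t)_+$.

Since $\lambda/\alpha\ge n^{2\kappa}$, the decay in Lemma 1(ii) gives $\|\mathbb E\hat D-D\|\le Cn^{-1/2-r}$.

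Next we bound $\hat D$. We have $h'\check V_th\le C_1/n$ for $\|h\|\le M$, where $C_1$ does not depend on $a_0$. Choose $a_0^2\ge C_1/\kappa$. Then
$$\exp\{h'\check V_th/(2\alpha^2)\}\le n^{\kappa/2}.$$
The supremum of $|h'\check\beta_{t1}|$ over $h\in\mathcal A_t$ with $\|h\|\le M$ has $L^{2p}$ norm at most $C\lambda$. By Lemma 1(i), the corresponding supremum of the expression in braces in Step 2(c) has $L^p$ norm at most
$$C(\lambda+\lambda^2/\alpha)n^{\kappa/2}\le Cn^{-1/2+5\kappa}.$$
This supremum is independent of the block average of $\|B_{t-1}\|w_t1\{h_t\in\mathcal A_t\}$. By (A.3) and Hölder's inequality, that average has $L^p$ norm at most
$$C(\tau^{4/5}+n^{-1/2})\le Cn^{-8\kappa}.$$
Thus $\|\hat D\|_p\le Cn^{-1/2-3\kappa}$. If $T=1$, then $D=\hat D=0$, and both bounds on $\hat D$ are immediate.

By (A.4), the independent averages $\hat\Gamma_j$ and $\hat\ell$ have $L^p$ norms at most $Ce_n$. Hence $\|\hat\rho^u\|_p\le Cn^{-1/2-3\kappa}$, and truncation changes its mean by at most $Cn^{-1/2-\kappa p}$. By independence, $\mathbb E\hat\rho^u$ is the series in (A.5), stopped at $j=J$ and with $\mathbb E\hat D$ in place of $D$. The omitted terms are $O(e_n^{J+1})$. This proves (A.6).

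Set $\Delta=\bar\beta+\mathbb E\ell+\bar\rho-\beta^*$. Then (A.5) and (A.6) give
$$\sqrt n\|\Delta\|\le C(\sqrt n\|b\|+n^{-r}). \tag{A.7}$$

*Step 3: the law of the estimator.* For either outcome of the coin, at least $m+n_0$ observations remain for Step 3 of the algorithm. The probability that $N_m$ exceeds this number is smaller than every power of $n$. We may therefore suppose that the supply is unlimited.

We have $\Pi(0)=1$. For $j\ge1$, the coefficients of $\Pi$ of degree $j$ are bounded by $C(\log n)n^{-2\kappa j}\le Cn^{-\kappa j}$. Together with (A.4), this verifies the conditions of Lemma 2. Below, $\approx$ means that two possibly signed measures differ by $O(n^{-r})$ in total variation norm.

On tails, Lemma 2 gives
$$\mathcal L(U)\approx N(\sqrt{m_0}\,\mathbb E\ell,S).$$
On heads, independence of the groups gives
$$\mathbb E\Pi(z)=\frac1\eta\sum_{j\le J}\frac{(\sqrt{m_1}z'\bar\rho)^j}{j!}-\frac{1-\eta}{\eta}\sum_{j\le J}\frac{(\nu\sqrt{m_1}z'\bar\rho)^j}{j!}.$$
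Taylor's formula with integral remainder shows that
$$\Big\|\phi_S(\cdot-y)-\sum_{j\le J}\frac{(-y'\nabla)^j}{j!}\phi_S\Big\|_1\le C\|S^{-1/2}y\|^{J+1}.$$
For $y=\sqrt{m_1}\bar\rho$ and $y=\nu\sqrt{m_1}\bar\rho$, the right side is $O(n^{-\kappa(J+1)})=O(n^{-r})$. Consequently,
$$\eta\,\mathcal L(U\mid\text{heads})\approx N\big(\sqrt{m_1}(\mathbb E\ell+\bar\rho),S\big)-(1-\eta)N\big(\sqrt{m_1}(\mathbb E\ell+\nu\bar\rho),S\big).$$

Now $\sqrt m(\tilde\beta-\beta^*)=U-\sqrt m(\mathbb E\ell+\bar\rho-\Delta)$, and $(1-\nu)\sqrt{m_1}=\sqrt{m_0}$. Averaging over the coin gives
$$\begin{aligned}\mathcal L\{\sqrt m(\tilde\beta-\beta^*)\}\approx{}&N(\sqrt{m_1}\Delta,S)\\&+(1-\eta)\big\{N(\sqrt{m_0}\Delta-\sqrt{m_0}\bar\rho,S)-N(\sqrt{m_1}\Delta-\sqrt{m_0}\bar\rho,S)\big\}.\end{aligned}$$
The statistic $\mathsf T_n$ is the image of $\sqrt m(\tilde\beta-\beta^*)$ under $(RSR')^{-1/2}R$, a map that does not depend on the coin. Two normal laws with identity covariance are at total variation distance at most the distance between their means. Hence (A.7) proves (A.1) and completes the induction.

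*Step 4: conclusions.* If $R\Omega R'\ge I/M$, then (A.4) gives $RSR'\ge I/(2M)$. Integrating (A.1) over the pilot proves (i).

Lemma 1(iii) gives $\sqrt n\|b\|\le C\sqrt n\alpha^{1+\gamma}=O(\delta_n(\gamma))$. Also $n^{-r}=O(\delta_n(\gamma))$ when $\gamma<2r$. This proves (ii).

For (iii), take $R=I$ in (A.1). The bound is $O\{\sqrt{\log n}(\delta_n(\gamma_0)+n^{-r})\}$, which tends to zero even if $\Omega$ is singular. Moreover, $S\to\Omega$ in probability. The ratio $m/n$ tends in probability to $1$ if $\eta\to0$, and to $1-\omega$ if $\eta=1$. Slutsky's theorem finishes the proof. ∎

**Proof of Theorem 2.** Put
$$s_n=(4\gamma n\log n)^{-1/2},\qquad \Delta_n=s_n^{1+\gamma}/2,$$
so that $\sqrt n\Delta_n\asymp\delta_n(\gamma)$. Appendix B constructs laws $P_{x,z}$ that belong to $\mathcal P$ whenever $|x|\le1$, $z\in s_n\mathbb Z$ and $|z|\le1/4$. For these laws,
$$\theta(P_{x,z})=x+\Delta_n1\{z=0\}. \tag{A.8}$$
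Let $\delta=\sup_{P\in\mathcal P}|P(\hat\theta\le\theta)-u|$.

*Step 1: interpolation.* Fix $|x|\le1$, and let $F(z)=P_{x,z}(\hat\theta\le x)$ for real $z$. The data can be generated from $n$ independent $N(z,1)$ variables and from other variables whose laws do not involve $z$. By sufficiency of the normal sample mean,
$$F(z)=\int F_0(y)\phi_1(y-\sqrt nz)\,dy$$
for some function $0\le F_0\le1$.

Choose a smooth, real, even, $2\pi$-periodic function $\vartheta(y)=\sum_j\vartheta_je^{\mathrm ijy}$ that vanishes on $[-1,1]$ and has $\vartheta_0=1$. Its coefficients decay faster than every power of $j$, and $\sum_j\vartheta_j=0$. The function
$$f=\sum_j\vartheta_j\phi_1(\cdot-j\sqrt ns_n)$$
has Fourier transform $\hat f(y)=e^{-y^2/2}\vartheta(\sqrt ns_ny)$. This vanishes for $|y|\le2\sqrt{\gamma\log n}$. The Cauchy–Schwarz inequality and Plancherel's theorem therefore give
$$\Big|\sum_j\vartheta_j\{F(js_n)-u\}\Big|\le\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)\le Cn^{-\gamma}.$$
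By (A.8), $|F(js_n)-u|\le\delta$ when $0<|js_n|\le1/4$. The terms with $|js_n|>1/4$ contribute $O(n^{-\gamma})$. Hence
$$|F(0)-u|\le C(\delta+n^{-\gamma}).$$
At $z=0$, (A.8) also gives $|P_{x,0}(\hat\theta\le x+\Delta_n)-u|\le\delta$. Subtracting,
$$P_{x,0}(x<\hat\theta\le x+\Delta_n)\le C(\delta+n^{-\gamma}). \tag{A.9}$$

*Step 2: change of measure.* The likelihood ratio of $P_{x,0}$ to $P_{0,0}$ is
$$\exp\Big(x\sum_iA_{1i}Y_{1i}-\frac{x^2}2\sum_iA_{1i}\Big).$$
By Chebyshev's inequality, the event $\mathcal F=\{|\sum_iA_{1i}Y_{1i}|\le2\sqrt n\}$ has $P_{0,0}$-probability at least $7/8$. On $\mathcal F$, the likelihood ratio is bounded below by a positive constant whenever $|x|\le(R_0+1)/\sqrt n$.

By hypothesis, $\mathcal F\cap\{|\hat\theta-\Delta_n|\le R_0/\sqrt n\}$ has $P_{0,0}$-probability at least $1/8$. Cover the interval $\Delta_n\pm R_0/\sqrt n$ by at most $C/(\sqrt n\Delta_n)$ intervals $(x,x+\Delta_n]$ with $|x|\le(R_0+1)/\sqrt n$. Changing measure on each and using (A.9) gives
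$$\frac18\le\frac{C(\delta+n^{-\gamma})}{\sqrt n\Delta_n}.$$
Since $n^{-\gamma}=o(\sqrt n\Delta_n)$, we conclude that $\delta\ge c\,\delta_n(\gamma)$. ∎

**Proof of Corollary 1.** The upper bound follows from Theorem 1, because $\tilde\Omega$ is bounded on $\mathcal E$.

For the lower bound, we may suppose that the worst-case Kolmogorov distance is at most $1/10$. The $t$-ratio then lies in $[-2,2]$ with probability at least $3/4$. Thus $\sqrt n|\hat\theta-\theta|\le2R_0$ with probability at least $1/4$, and Theorem 2 applies with $u=1/2$. Total variation distance dominates Kolmogorov distance. ∎

**Proof of Proposition 1.** Here $\beta^*=0$. Let $\bar Y_t^j$ be the mean of $Y_t$ in the arm $A_t=j$. Unless an arm is empty, which has exponentially small probability, $\hat\beta_{21}=\bar Y_2^1-\bar Y_2^0$ and
$$\hat\beta_{10}=U_0+\hat\beta_{21}\{K_0(\hat\beta_{21}/\alpha)-1/2\},\qquad U_0=\bar Y_1^0+(\bar Y_2^0+\bar Y_2^1)/2.$$
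The variable $U_0$ is continuous and symmetric. The other term is nonnegative. When $|\hat\beta_{21}|\ge n^{-1/2}$, it is at least $c'n^{-1/2}\zeta$, where $\zeta=\min\{1,(\sqrt n\alpha)^{-1}\}$.

Condition on treatments for which every arm has between $n/3$ and $2n/3$ members. Then $\sqrt n(U_0,\hat\beta_{21})$ is centered normal, with covariance eigenvalues bounded above and away from zero. The event
$$\{-c'\zeta<\sqrt nU_0\le0,\ 1\le\sqrt n\hat\beta_{21}\le2\}$$
therefore has probability at least $c\zeta$. It is disjoint from $\{U_0>0\}$, and both events imply $\hat\beta_{10}>0$. ∎

**Lemma 1.** *Let $\psi(z)=zK(z)-z_+$.*

*(i) If $X\sim N(z,s)$, then $\mathbb Eg(X,s)=zK(z/\alpha)$. Moreover,*
$$|g(z,s)|\le|z|/2+\alpha^{-1}(z^2+s)e^{s/(2\alpha^2)}.$$

*(ii) The function $\psi$ vanishes at zero and decays faster than every power. Also $\int z^j\psi(z)\,dz=0$ for all integers $j\ge0$.*

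*(iii) On $\mathcal M_\gamma$ and on $\mathcal S_\gamma$, we have $\|b\|\le C\alpha^{1+\gamma}$.*

*Proof.* (i) We have $\mathbb E\sin(uX/\alpha)=e^{-su^2/(2\alpha^2)}\sin(uz/\alpha)$. Hence $\mathbb EK_{\alpha,s}(X)=K(z/\alpha)$. Stein's identity, $\mathbb E[(X-z)K_{\alpha,s}(X)]=s\,\mathbb EK_{\alpha,s}'(X)$, proves the first claim. The bound follows from $|\sin x|\le|x|$ and $|\cos x|\le1$.

(ii) The derivative $K'$ is the inverse Fourier transform of $\chi$. It is an even Schwartz function with integral one, and all its moments of positive order vanish. This gives the decay of $\psi$. Integration by parts on each half-line gives
$$\int z^j\psi(z)\,dz=-\frac1{j+2}\int z^{j+2}K'(z)\,dz=0.$$

(iii) We have $b_{t-1}=\alpha\,\mathbb E[B_{t-1}w_t\psi(Z_t/\alpha)]$. Under A2($\gamma$), split $\{Z_t\ne0\}$ at the points $|Z_t|=2^j\alpha$ and use $|\psi(z)|\le C(1+|z|)^{-\gamma-1}$. This gives
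$$\|b_{t-1}\|\le C\alpha\sum_{j\ge0}2^{-j(\gamma+1)}(2^j\alpha)^\gamma\le C\alpha^{1+\gamma}.$$

Under A3($\gamma$), the region $|Z_t|>1/M$ contributes less than any power of $\alpha$. The rest equals $\alpha^2\int_{|u|\le1/(M\alpha)}\psi(u)f(\alpha u)\,du$, where $f$ is the density in A3. By (ii), the Taylor polynomial of $f$ at zero contributes only a negligible tail integral. The Taylor remainder is at most $C|\alpha u|^{\gamma-1}$ and contributes $O(\alpha^{1+\gamma})$. ∎

**Lemma 2.** *Let $C_0$ be fixed and let $n/C_0\le m\le n$. Let $\ell,\ell_1,\ell_2,\dots$ be independent and identically distributed in $\mathbb R^k$, and let $S$ be nonrandom. Suppose*
$$\mathbb E\|\ell\|^{2p}\le C_0,\qquad \mathbb E[\ell\ell']+I/\log n\le S\le C_0I.$$
*Let $\Pi$ be a random real polynomial of degree at most $J$, with $\Pi(0)=1$, whose coefficients of degree $j$ are bounded by $C_0n^{-\kappa j}$. Suppose $\Pi$, $N_m\sim\mathrm{Poisson}(m)$ and $(\ell_i)$ are independent. Then the unconditional density of the draw $U$ defined from (2.3) is within $Cn^{-r}$ in $L^1$ of*
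$$\bar q=(\mathbb E\Pi)(-\nabla)\,\phi_S(\cdot-\sqrt m\,\mathbb E\ell).$$

*Proof.* Put $\zeta_i=\ell_i/\sqrt m$. The Fourier transform of $q$ is
$$\hat q(y)=\Pi(\mathrm iy)\,e^{-y'Sy/2}\prod_{i\le N_m}(1+\mathrm iy'\zeta_i).$$
The Poisson identity $\mathbb E\prod_{i\le N_m}f(\ell_i)=\exp\{m(\mathbb Ef-1)\}$ gives
$$\mathbb E\prod_{i\le N_m}(1+\mathrm iy'\zeta_i)=e^{\mathrm i\sqrt my'\mathbb E\ell},\qquad \mathbb E\prod_{i\le N_m}|1+\mathrm iy'\zeta_i|^2=e^{y'\mathbb E[\ell\ell']y}.$$
By Plancherel's theorem,
$$\mathbb E\|q\|_2^2\le C\int(1+\|y\|)^{2J}e^{-\|y\|^2/\log n}\,dy\le Cn,\qquad \mathbb Eq=\bar q. \tag{A.10}$$

Let $\mu=\sum_{i\le N_m}\zeta_i$ and $S_0=S-\sum_{i\le N_m}\zeta_i\zeta_i'$. Define
$$\mathcal G=\Big\{N_m\le2n,\ \max_{i\le N_m}\|\ell_i\|\le n^{1/10},\ S_0\ge I/(2\log n)\Big\}.$$
Conditioning on $N_m$ shows that $\sum_i\zeta_i\zeta_i'-\mathbb E[\ell\ell']$ has $L^p$ norm $O(n^{-1/2})$. Markov's inequality and $p\ge160(r+k)$ then give $P(\mathcal G^c)\le Cn^{-2(r+k)}$.

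On $\mathcal G$, write $\hat q(y)=F(\mathrm iy)\exp(\mathrm iy'\mu-y'S_0y/2)$, where
$$F(z)=\Pi(z)\prod_{i\le N_m}(1+z'\zeta_i)\exp\{-z'\zeta_i+(z'\zeta_i)^2/2\}.$$
The function $F$ is entire, has real Taylor coefficients, and satisfies $F(0)=1$. On the complex polydisc of radius $n^\kappa$,
$$\sum_i|z'\zeta_i|^3\le Cn^{3\kappa-1/5}=o(1),$$
so $|F|\le C$ there. By Cauchy's inequalities, its coefficients of degree $j$ are at most $Cn^{-\kappa j}$.

Let $F_d$ be its Taylor polynomial of degree $d$, and let $q_d=F_d(-\nabla)\phi_{S_0}(\cdot-\mu)$. For $\|y\|\le n^{\kappa/2}$, we have $|F(\mathrm iy)-F_d(\mathrm iy)|\le Cn^{-\kappa d/2}$. For larger $y$, the inequality $|1+\mathrm ix|\le e^{x^2/2}$ shows that both $|\hat q|$ and $|\hat q_d|$ are at most
$$C(1+\|y\|)^{J+d}e^{-\|y\|^2/(4\log n)}.$$
For a sufficiently large fixed $d$, Plancherel's theorem gives $\|q-q_d\|_2\le Cn^{-r-k}$. Hence $\|(q-q_d)1_{\mathbb B}\|_1\le Cn^{-r}$.

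The function $q_d$ integrates to one. With $v=S_0^{-1/2}(x-\mu)$, differentiation of the normal density gives
$$\left|\frac{q_d(x)}{\phi_{S_0}(x-\mu)}-1\right|\le C\sum_{j=1}^d\big\{n^{-\kappa}\sqrt{\log n}\,(1+\|v\|)\big\}^j.$$
Thus $q_d$ is positive on the ellipsoid $\|v\|\le\log n$, and the integral of $|q_d|$ outside it is $O(n^{-r})$. The ellipsoid lies in $\mathbb B$, because $\|\mu\|\le Cn^{3/5}$ and $S_0\le C_0I$.

It follows that $q1_{\mathbb B}$ is within $Cn^{-r}$ in $L^1$ of a probability density. Taking the positive part does not increase this distance, and normalizing at most doubles it. On $\mathcal G$, the sampling density $\tilde q$ therefore satisfies $\|\tilde q-q1_{\mathbb B}\|_1\le Cn^{-r}$.

On the complement, (A.10) and the Cauchy–Schwarz inequality give
$$\mathbb E\big[1_{\mathcal G^c}\|\tilde q-q1_{\mathbb B}\|_1\big]\le P(\mathcal G^c)+Cn^{(k+1)/2}P(\mathcal G^c)^{1/2}\le Cn^{-r}.$$
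Therefore $\|\mathbb E\tilde q-\bar q1_{\mathbb B}\|_1\le Cn^{-r}$. Finally, $\|\sqrt m\,\mathbb E\ell\|\le C\sqrt n$ and $S\le C_0I$, so the integral of $|\bar q|$ outside $\mathbb B$ is $O(n^{-r})$. ∎

## B The Generative Model for the Lower Bound

Let $A_1$ be a fair coin, and let $X_2$ have law $\mu_j$ given $A_1=j$. Independently, draw a fair coin $A_2$ and standard normal variables $v_1,v_2$. Under $P_{x,z}$,
$$Y_1=xA_1+v_1,\qquad Y_2=A_2(z+X_2)+v_2.$$
Both working models are correct. We have $\beta_2^*=(0,z,1)'$, $Z_2=z+X_2$, and
$$\theta=x+\int(z+y)_+\,(\mu_1-\mu_0)(dy).$$

To generate the data as in the proof of Theorem 2, draw $\xi_i\sim N(z,1)$. Set $Y_{2i}=\xi_i+X_{2i}$ when $A_{2i}=1$, and use an independent standard normal variable otherwise.

*The margin class.* Each $\mu_j$ puts mass $(1-s_n^\gamma)/2$ at each of $-1$ and $1$. The law $\mu_0$ puts its remaining mass at zero. The law $\mu_1$ divides its remaining mass equally between $-s_n$ and $s_n$. Then
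$$\theta=x+\tfrac12s_n^\gamma(s_n-|z|)_+,$$
which gives (A.8). For $z\in s_n\mathbb Z$ with $|z|\le1/4$, the probability $P(0<|Z_2|\le u)$ is zero when $u<s_n$. It is at most $s_n^\gamma$ when $s_n\le u<3/4$. Hence A2($\gamma$) holds for large $M$.

*The smoothness class.* Let $\mu_0$ be uniform on $[-1,1]$. Choose a smooth even function $\varphi$ supported in $[-1,1]$, with $\varphi(0)=1/2$. Let $\mu_1$ have density
$$\tfrac12+s_n^{\gamma-1}\varphi''(y/s_n),\qquad |y|\le1.$$
For large $n$ this is a probability density, and its Hölder norm of order $\gamma-1$ is bounded. Thus A3($\gamma$) holds for $|z|\le1/4$ and large $M$. Integrating by parts twice gives
$$\theta=x+s_n^{1+\gamma}\varphi(z/s_n),$$
which again yields (A.8).

In both cases $X_2$ is bounded and its variance is bounded away from zero, so A1 holds for large $M$. The linear function of $\Psi$ that defines the variance for $\theta$ equals $2(2A_1-1)v_1$ plus terms not involving $v_1$. That variance is therefore at least $4$, and the laws belong to $\mathcal P$.

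## References

Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. B* 68.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2022). Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli* 28.

Chakraborty, B., Murphy, S. and Strecher, V. (2010). Inference for non-regular parameters in optimal dynamic treatment regimes. *Stat. Methods Med. Res.* 19.

Chen, Q., Austern, M. and Syrgkanis, V. (2023). Inference on optimal dynamic policies via softmax approximation. arXiv:2303.04416.

Fan, Y., He, M., Su, L. and Zhou, X.-H. (2019). A smoothed Q-learning algorithm for estimating optimal dynamic treatment regimes. *Scand. J. Stat.* 46, 446–469. Theorem numbers and conditions refer to the manuscript of July 5, 2018.

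Hall, P. and Jing, B.-Y. (1995). Uniform coverage bounds for confidence intervals and Berry–Esseen theorems for Edgeworth expansion. *Ann. Statist.* 23.

Hardt, M. and Moitra, A. (2013). Algorithms and hardness for robust subspace recovery. *Proc. COLT*.

Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* 80.

Laber, E. B., Lizotte, D. J., Qian, M., Pelham, W. E. and Murphy, S. A. (2014). Dynamic treatment regimes: technical challenges and applications. *Electron. J. Stat.* 8.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Lu, N., Lee, E., Ao, R., Simchi-Levi, D. and Lu, J. (2026). Optimal value inference for reinforcement learning. arXiv:2609.09981.

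Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* 44.

Politis, D. N. and Romano, J. P. (1999). Multivariate density estimation with general flat-top kernels of infinite order. *J. Multivariate Anal.* 68.

Robins, J. M. (2004). Optimal structural nested models for optimal sequential decisions. *Proceedings of the Second Seattle Symposium in Biostatistics*. Springer.

Shi, C., Lu, W. and Song, R. (2020). Breaking the curse of nonregularity with subagging. *J. Mach. Learn. Res.* 21.

Song, R., Wang, W., Zeng, D. and Kosorok, M. R. (2015). Penalized Q-learning for dynamic treatment regimens. *Statist. Sinica* 25.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics* 21.

Whitehouse, J., Chen, Q., Austern, M. and Syrgkanis, V. (2026). Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.
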